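# Nonparametric Regression with a Repeated Measurement When the Design Is Rough

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a repeated measurement can replace knowledge of the error distribution in the errors-in-variables regression model of Schennach (2004). The regression function is Hölder of order $s$. The independent measurement error has an unknown characteristic function that decays at most polynomially. The density of the latent regressor is bounded away from zero and infinity on its support $[0,1]$, and nothing is assumed about its Fourier transform. Under these conditions, a known error distribution gives a polynomial rate of convergence. With a repeated measurement instead, we show that the minimax rate is exactly $(\ln n)^{-2s/(1-\alpha)}$ over design densities that are Hölder of order $\alpha\in[0,1)$. More generally, a polynomial rate is attainable over the densities with a concave modulus of continuity $\omega$ if and only if $\omega(u)=O(u\ln^2(1/u))$. If $\omega(u)=o(u\ln^2(1/u))$ and $s>3/2$, the known-error $L^2$ rate is attained up to a factor $n^{o(1)}$. The lower bounds hold even when the design density is known and the second error is an independent standard normal variable.

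**Keywords:** Measurement error, Repeated measurements, Minimax rate, Entire functions.

**JEL codes:** C14, C21

# 1 Introduction

## 1.1 Motivation

A mismeasured regressor slows down nonparametric regression, but the loss is moderate if the error has a known, ordinarily smooth distribution. When the regression function has $s$ derivatives and the characteristic function of the error decays like $|t|^{-b}$, the rate is $n^{-s/(2s+2b+1)}$ (Fan & Truong (1993)). Schennach (2004) showed that a second measurement can stand in for the error distribution, even if its own error merely has conditional mean zero.

Her rates require a lower bound on the characteristic function of the latent regressor. Her Example 3 shows that they become logarithmic when the design density is supersmooth, and her Example 4 recovers a polynomial rate when all the transforms involved decay polynomially. This suggests that the only danger is a design that is too smooth. One might therefore hope to replace the Fourier condition with the usual assumption of regression theory, namely a design density bounded away from zero and infinity on an interval (as in Stone (1982)). Such a density jumps at the ends of its support, so it is far from supersmooth.

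We find out exactly when this replacement preserves a polynomial rate. It fails for every Hölder class of design densities of order $\alpha<1$, where the minimax rate is $(\ln n)^{-2s/(1-\alpha)}$. The dividing line between polynomial and slower rates is the modulus of continuity $u\ln^2(1/u)$. Roughness of the design can thus be as harmful as excessive smoothness.

Earlier work does not cover this question. The rates of Li & Vuong (1998), Comte & Kappus (2015) and Kurisu & Otsu (2022) for density estimation require a nonvanishing latent characteristic function. Delaigle et al. (2008) avoid that requirement and obtain known-error rates for sufficiently smooth targets. They assume independent errors with a common symmetric law, which can be estimated from differences of measurements. Evdokimov & White (2012) allow zeros for the purpose of identification, and Kato et al. (2021) allow them for inference.

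The closest result is that of Capitao-Miniconi et al. (2024). They show that $(\ln\ln n/\ln n)^{s}$ is the minimax rate for a compactly supported latent density of smoothness $s$, when the characteristic functions of two independent errors are controlled only near the origin. Their class includes supersmooth errors, for which even a known error law leads to logarithmic rates. In our class, every error law would give a polynomial rate if it were known.

Proofs are collected in the Appendix.

## 1.2 Background

An informal argument explains the results. Let $\phi_0$ and $\psi$ be the characteristic functions of the latent regressor and of the independent error. The data carry information about $\psi$ at frequency $t$ through $\phi_0(t)\psi(t)$ and $\phi_0'(t)\psi(t)$.

Suppose that $|\phi_0|$ is smaller than a large power of $1/n$ on a band of width about $\ln n$ around a frequency $T$. We call such a band a gap. Inside a gap, $\psi$ can be multiplied by a constant without being noticed. The component of the regression function in that band, whose size can be $T^{-s}$, is then determined only up to a constant factor.

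The issue is how early a gap can occur. The jump of the design density at an endpoint contributes a term of size $1/T$ to $\phi_0(T)$. Creating a gap amounts to cancelling this term together with about $\ln n$ of its derivatives, that is, against all polynomial weights of degree about $\ln n$. Near an endpoint, these polynomials resolve distances of order $(\ln n)^{-2}$.

Over that distance, an oscillation of frequency $T$ in a density with modulus $\omega$ contributes at most about $\omega(1/T)(\ln n)^{-2}$. A gap should therefore first become possible when
$$T\,\omega(1/T)\asymp(\ln n)^2 .$$
We prove that gaps do occur at this frequency, and that nothing obstructs estimation at lower frequencies.

# 2 Estimation Procedure

We observe $n$ independent copies of $(y,x,z)$, where
$$y=g(x^*)+\Delta y,\qquad x=x^*+\Delta x,\qquad z=x^*+\Delta z. \tag{1}$$
Fix $s>0$, $b>0$, $L\ge2$ and a nondecreasing concave function $\omega:(0,\infty)\to(0,\infty)$. Note that $\omega(u)/u$ is continuous and nonincreasing. We write $\langle t\rangle=1+|t|$ and $\mathcal FF(\zeta)=\int F(u)e^{i\zeta u}du$. Functions on $[0,1]$ are extended by zero unless stated otherwise.

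**Assumption 1** $E[\Delta y|x^*,\Delta z]=E[\Delta x|x^*,\Delta z]=0$, the variables $\Delta z$ and $x^*$ are independent, and $E[x^2]\le L$, $E[y^2]\le L$.

**Assumption 2** The function $\psi(t)=E[e^{it\Delta z}]$ satisfies $|\psi(t)|\ge L^{-1}\langle t\rangle^{-b}$ for all real $t$.

**Assumption 3** $g$ belongs to the ball $\mathcal G$ of radius $L$ in $C^s[0,1]$.

Here $C^s$ consists of the functions whose derivative of order $\lceil s\rceil-1$ is Hölder of order $s-\lceil s\rceil+1$, with the usual norm.

**Assumption 4** The density $f$ of $x^*$ belongs to the set $\mathcal D$ of densities on $[0,1]$ such that $L^{-1}\le f\le L$ and $|f(u)-f(v)|\le\omega(|u-v|)$ for all distinct $u,v\in[0,1]$.

Assumption 1 consists of the conditional moment and independence restrictions of Schennach (2004), with uniformly bounded second moments. Taking $\omega\equiv L$ in Assumption 4 imposes no continuity at all.

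Let $\phi_0=\mathcal Ff$ and $\phi_1=\mathcal F(gf)$. For $a=1,x,y$, let $m_a(t)=E[ae^{itz}]$, and let $\hat m_a(t)$ be the corresponding sample average. Assumption 1 gives
$$m_1=\phi_0\psi,\qquad im_x=\phi_0'\psi,\qquad m_y=\phi_1\psi. \tag{2}$$
Schennach's estimator solves these equations by dividing by $m_1$. Since $\phi_0$ may vanish here, we eliminate $\psi$ by cross-multiplication. Let $\|\cdot\|_{p,S}$ denote the norm of $L^p(-S,S)$.

**Definition 1** For $(\tilde f,\tilde g)\in\mathcal D\times\mathcal G$, put $\tilde\phi_0=\mathcal F\tilde f$ and $\tilde\phi_1=\mathcal F(\tilde g\tilde f)$. Given a bandwidth $h\in(0,1]$, let $(\hat f,\hat g)\in\mathcal D\times\mathcal G$ minimize
$$\big\|\langle t\rangle(\hat m_1\tilde\phi_0'-i\hat m_x\tilde\phi_0)\big\|_{2,1/h}+\big\|\langle t\rangle(\hat m_1\tilde\phi_1-\hat m_y\tilde\phi_0)\big\|_{2,1/h} \tag{3}$$
to within $n^{-1/2}$.

The criterion is continuous on $L^1\times C[0,1]$, so a measurable choice can be made from a countable dense subset of $\mathcal D\times\mathcal G$. The first term of (3) uses the form of Kotlarski's identity given by Kato et al. (2021). Related contrasts appear in Gassiat et al. (2022) and Capitao-Miniconi et al. (2024). The estimator uses $s$, $L$ and $\omega$, and we do not address its computation.

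# 3 Asymptotic Properties

Fix $x_0\in(0,1)$. Unless a loss is specified, each statement holds for all three of
$$|\hat g(x_0)-g(x_0)|,\qquad \|\hat g-g\|_2,\qquad \|\hat g-g\|_\infty,$$
with norms taken over $[0,1]$. Let $R_n$ be the minimax expected loss over all distributions satisfying Assumptions 1–4.

Positive constants $c,C$ may depend on $s,b,L,\omega,x_0$ only, and may change from line to line. We write $U\preceq V$ for $U\le CV$, and $U\asymp V$ if $U\preceq V\preceq U$.

## 3.1 Known error distribution

As a benchmark, we record that rough designs do not prevent the Fan–Truong rate when $\psi$ is known.

**Proposition 1** For every $\omega$, there is an estimator based on $(y,z)$ and on $\psi$ such that $E\|\hat g-g\|_2\preceq n^{-s/(2s+2b+1)}$ under Assumptions 1–4.

## 3.2 Lower bounds

The lower bounds hold in a small submodel. Fix a density $f\in\mathcal D$, an arbitrary law $\mu$ and a number $\lambda\in(0,1/4]$.

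**Definition 2** Let $r_n(f,\mu,\lambda)$ be the minimax expected loss in the following model. The variables $x^*\sim f$, $\Delta x\sim N(0,1)$ and $\Delta z\sim\mu*\nu$ are independent. Given these variables, $y\in\{-1,1\}$ has mean $g(x^*)$. The only unknowns are a function $g\in\mathcal G$ with $|g|\le1$, and a symmetric law $\nu$ on $[-1,1]$ with $\nu(\{0\})\ge1-\lambda$.

The law of $\Delta z$ is thus known except for a bounded symmetric contamination, which occurs with probability at most $\lambda$. The contamination multiplies the characteristic function of $\mu$ by a factor in $[1-2\lambda,1]$. If $\mu$ is the gamma law with shape $b$ and scale one, Assumptions 1–4 hold, and hence $R_n\ge r_n(f,\mu,1/4)$.

**Theorem 1** There are constants $c_0,C_0,n_0$ with the following property. If $n\ge n_0$ and $h\in(0,1]$ satisfies $\omega(h)/h\ge C_0(\ln n)^2$, then some $f\in\mathcal D$ satisfies
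$$r_n(f,\mu,\lambda)\ge c_0\lambda h^s\qquad\text{for every }\mu\text{ and every }\lambda\in(0,1/4].$$

The design in Theorem 1 depends on $n$. In a Hölder class, a single design works for infinitely many sample sizes.

**Theorem 2** Let $\omega(u)=Au^\alpha$ with $A>0$ and $0<\alpha<1$. There is one density $f\in\mathcal D$ such that, for every $\mu$ and every $\lambda\in(0,1/4]$,
$$\limsup_{n\to\infty}\,(\ln n)^{2s/(1-\alpha)}\,r_n(f,\mu,\lambda)>0 .$$

Both designs are built from the following Lemma. It produces a zero of order $\ell$ at frequency $T$ with a perturbation of size $\ell^2/T$. Put $J=\lceil s\rceil+1$.

**Lemma 1** Let $F\in C^2[0,1]$ be real, let $\ell\ge1$ be an integer and let $T\ge96\ell^2$. Put $\Lambda=\|F\|_\infty+(\|F'\|_\infty+\|F''\|_\infty)/T$. There is a real $v\in C^\infty[0,1]$ such that $\mathcal F(F+v)$ vanishes to order at least $\ell$ at $\pm T$, and
$$\|v^{(j)}\|_\infty\preceq\Lambda\,\ell^2\,T^{j-1},\qquad 0\le j\le J .$$

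## 3.3 Upper bounds

The counterpart of Lemma 1 states that gaps cannot occur earlier.

**Lemma 2** There is a constant $C_1$ such that, for $f\in\mathcal D$, $h\in(0,1]$, $N=\lceil C_1\sqrt{\omega(h)/h}\,\rceil$ and every real $t$ with $|t|\le1/h$,
$$\max_{\zeta\in\mathbb C,\ |\zeta-t|\le N}|\phi_0(\zeta)|\ge e^{-CN}\langle t\rangle^{-1}.$$

This gives a lower bound at only one point near each frequency, but one point is enough. A minimum modulus argument extends the bound to a circle surrounding that frequency. We divide by $\phi_0$ on the circle and return to the real line by the maximum principle.

**Theorem 3** Under Assumptions 1–4, for all $n$ and all $h\in(0,1]$, the estimator of Definition 1 satisfies
$$E\|\hat g-g\|_\infty\preceq h^s+n^{-1/2}h^{-b-4}\exp\Big(C\sqrt{\omega(h)/h}\Big). \tag{4}$$
If $s>3/2$, it also satisfies
$$E\|\hat g-g\|_2\preceq\big(h^s+n^{-1/2}h^{-b-1/2}\big)\exp\Big(C\sqrt{\omega(h)/h}\Big). \tag{5}$$

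For $\omega(u)=Au^\alpha$ with $\alpha<1$, the exponential factor is $\exp(Ch^{-(1-\alpha)/2})$. A rough design therefore has the same effect as a supersmooth error of order $(1-\alpha)/2$.

## 3.4 Rate of convergence

For $\gamma>0$, let
$$h_n(\gamma)=\sup\{h\in(0,1]:\ \omega(h)/h\ge\gamma(\ln n)^2\},$$
with $h_n(\gamma)=0$ if the set is empty.

**Theorem 4** For all large $n$, the minimax risk under Assumptions 1–4 satisfies
$$h_n(C)^s\preceq R_n\preceq h_n(c)^s+n^{-c}. \tag{6}$$
Moreover, $R_n$ is bounded by a negative power of $n$ for all large $n$ if and only if $\omega(u)=O(u\ln^2(1/u))$ as $u\to0$. The following cases give explicit rates.

**Case 1.** If $\omega(u)=Au^\alpha$ with $A>0$ and $0\le\alpha<1$, then $R_n\asymp(\ln n)^{-2s/(1-\alpha)}$.

**Case 2.** If $\omega(u)\asymp u\ln^\beta(1/u)$ as $u\to0$, with $\beta>2$, then $-\ln R_n\asymp(\ln n)^{2/\beta}$.

**Case 3.** If $\omega(u)=o(u\ln^2(1/u))$ as $u\to0$ and $s>3/2$, then $R_n\le n^{-s/(2s+2b+1)+o(1)}$ for the $L^2$ loss.

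In Cases 1 and 2, the pointwise, integrated and uniform risks obey the same bounds, and the stated orders do not involve $b$.

# 4 Examples

Take $s=2$ and $b=2$, which covers a twice differentiable regression function and a Laplace error. Table 1 compares the two sources of information about the error under the $L^2$ loss.

**Table 1:** Rates for $s=b=2$.

| Design density on $[0,1]$ | Known error law | Repeated measurement |
|---|---|---|
| Only bounded above and below | $O(n^{-2/9})$ | $\asymp(\ln n)^{-4}$ |
| Hölder of order $1/2$ | $O(n^{-2/9})$ | $\asymp(\ln n)^{-8}$ |
| Modulus $u\ln^4(1/u)$ | $O(n^{-2/9})$ | $\exp(-\Theta(\sqrt{\ln n}))$ |
| Modulus $u\ln^2(1/u)$ | $O(n^{-2/9})$ | $O(n^{-c})$ |
| Modulus $u\ln(1/u)$ | $O(n^{-2/9})$ | at most $n^{-2/9+o(1)}$ |

The slow rates do not come from the mere presence of zeros. The uniform density belongs to the class in the last row, although its characteristic function has infinitely many real zeros. What matters is a cluster of about $\ln n$ zeros at a low frequency.

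The difficult designs can also be very close to uniform. The one constructed for the second row differs from the uniform density by $O((\ln n)^{-2})$ in the supremum norm.

# 5 Conclusion

For design densities bounded away from zero and infinity on an interval, Schennach's lower bound on the latent characteristic function can be replaced with a continuity condition. The replacement preserves a polynomial rate exactly when the modulus of continuity is $O(u\ln^2(1/u))$. Hölder continuity of any order below one leaves only a logarithmic rate, whose exponent we have found.

We have not determined the polynomial exponent on the boundary $\omega(u)\asymp u\ln^2(1/u)$. Our lower bounds also use a normal $\Delta x$, so they do not apply to the narrower model in which both errors are independent and ordinarily smooth.

# A Proofs

We use three classical inequalities (see DeVore & Lorentz (1993), Chapter 4). Let $p$ be a complex polynomial of degree at most $d$, and let $\|p\|$ be its supremum norm on $[0,1]$. Markov's inequality states that $\|p'\|\le2d^2\|p\|$. Bernstein's growth estimate implies that $|p|\le7^d\|p\|$ on the unit disc, so each coefficient of $p$ has modulus at most $7^d\|p\|$. Finally, Bernstein's inequality states that $\|Q'\|_\infty\le T\|Q\|_\infty$ if $\mathcal FQ$ is supported in $[-T,T]$.

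**Proof of Lemma 1.** Let $\mathcal P$ be the space of complex polynomials of degree less than $\ell$, viewed as a real normed space. For $p\in\mathcal P$, the polynomial $P=\sum_{k\ge0}(-1)^kp^{(k)}/(iT)^{k+1}$ satisfies $(Pe^{iTu})'=pe^{iTu}$. Markov's inequality gives $\|P\|\le2\|p\|/T$. Integrating by parts twice with such antiderivatives, we obtain
$$\Big|\int_0^1Fpe^{iTu}du\Big|\le8\Lambda\|p\|/T. \tag{7}$$

Now let $\|p\|=1$. By Markov's inequality, $|p|\ge1/2$ on an interval $I\subset[0,1]$ of length $|I|=1/(4\ell^2)$. Rescale a fixed smooth bump to obtain $\chi_I$ supported in $I$, with $0\le\chi_I\le1$, $\int\chi_I\ge|I|/2$ and $\int|\chi_I'|\le2$. The function $v_p=\chi_I\operatorname{Re}(pe^{iTu})$ satisfies $\|v_p^{(j)}\|_\infty\preceq T^j$ for $j\le J$. Since $\int|(\chi_Ip^2)'|\le3$,
$$\operatorname{Re}\int v_p\,pe^{iTu}du=\frac12\int\chi_I|p|^2+\frac12\operatorname{Re}\int\chi_Ip^2e^{2iTu}du\ge\frac{|I|}{16}-\frac3{4T}\ge\frac1{128\ell^2}. \tag{8}$$

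Let $\mathcal V$ be the set of real smooth $v$ with $\|v^{(j)}\|_\infty\le T^j$ for $0\le j\le J$. Map each $v$ to the functional $p\mapsto\operatorname{Re}\int vpe^{iTu}du$. The image of $\mathcal V$ is a convex subset of the finite-dimensional dual of $\mathcal P$. By (8), its support function is at least $c\ell^{-2}\|p\|$. By the separation theorem, the image contains the open ball of radius $c\ell^{-2}$.

In view of (7), the functional $p\mapsto-\operatorname{Re}\int Fpe^{iTu}du$ is therefore represented by some $v\in(C\Lambda\ell^2/T)\mathcal V$. Applying this to $p$ and to $ip$ gives $\int(F+v)pe^{iTu}du=0$ for all $p\in\mathcal P$. This is the required zero at $T$. The zero at $-T$ follows by conjugation. ■

The next Lemma hides a change in the error law inside a gap and offsets it by a change in $g$. Offsetting perturbations of signal and noise were used for lower bounds by Neumann (1997). The cutoff function below is the standard one of Hörmander (1983, Section 1.3). In Lemma 3 and the proofs of Theorems 1 and 2, set
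$$\eta=\tfrac13\min(x_0,1-x_0),\qquad N=\lceil3\log_2n\rceil,\qquad M=2N/\eta,\qquad \ell=\ell(n)=\lceil36M\rceil .$$
Thus $\ell\asymp\ln n$.

**Lemma 3** Let $n$ exceed a sufficiently large constant and let $T\ge96\ell^2$. Let $f$ be a density on $[0,1]$ with $f\ge1/2$ and $\|f^{(j)}\|_\infty\le2T^j$ for $0\le j\le J$. Suppose that $\mathcal Ff$ vanishes to order at least $\ell$ at $\pm T$. Then, for every $\mu$ and $\lambda\in(0,1/4]$, there are two pairs $(g_\pm,\nu_\pm)$ as in Definition 2 such that:

(i) $|g_+(x_0)-g_-(x_0)|$ and $\|g_+-g_-\|_2$ are at least $c\lambda T^{-s}$;

(ii) under the design $f$, the two laws of $(y,x,z)$ are within $n^{-2}$ in total variation.

**Proof.** Put $\tau(t)=\min(|t-T|,|t+T|)$. Since $|\phi_0^{(\ell)}|\le1$ on the real line, Taylor's formula gives
$$|\phi_0(t)|\le(e\tau(t)/\ell)^\ell\le2^{-N}\qquad\text{if }\tau(t)\le6M. \tag{9}$$

*Step 1: cutoffs.* Let $B$ be the convolution of the indicator of $[-2\eta,2\eta]$ with $N$ copies of the uniform density on $[-\eta/N,\eta/N]$. Then $B$ is even, $0\le B\le1$, $B=1$ on $[-\eta,\eta]$, and $B$ is supported in $[-3\eta,3\eta]$. Also $\|B^{(j)}\|_\infty\le M^j$ for $j\le J<N$, and
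$$|\mathcal FB(t)|\le\min\Big\{1,\ \frac2{|t|}\Big(\frac M{2|t|}\Big)^N\Big\},\qquad\text{so that}\qquad\int_{|t|>M}|\mathcal FB|\le2^{-N}.$$

Fix an even real Schwartz function $K$ whose transform takes values in $[0,1]$, equals one on $[-3,3]$ and vanishes outside $[-4,4]$. Fix an even integrable $K_0\ge|K|$ whose transform vanishes outside $[-4,4]$. A large multiple of $(\sin u/u)^2*e^{-|u|}$ has these properties. Define
$$k(u)=2\cos(Tu)\,MK(Mu)B(u),\qquad k_0(u)=2MK_0(Mu)B(u),$$
$$\rho(u)=\cos(T(u-x_0))\,B(u-x_0).$$
Then $|k|\le k_0$, $\int k_0\le2\|K_0\|_1$, and $\rho$ is supported in $[0,1]$.

The transform of $MK(Mu)B(u)$ is $(2\pi)^{-1}\mathcal FK(\cdot/M)*\mathcal FB$, and likewise for $K_0$. Since $(2\pi)^{-1}\int\mathcal FB=B(0)=1$, the tail bound on $\mathcal FB$ yields
$$|\mathcal Fk(t)-1|+|\mathcal Fk_0(t)|\preceq2^{-N}\quad\text{if }\tau(t)\le2M,\qquad|\mathcal Fk(0)|\preceq2^{-N}, \tag{10}$$
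$$\int_{\tau>5M}|\mathcal Fk|+\int_{\tau>M}|\mathcal F\rho|\preceq M2^{-N},\qquad\|\mathcal Fk\|_1+\|\mathcal F\rho\|_1\preceq M. \tag{11}$$

*Step 2: the two hypotheses.* Let $\kappa=\int k$, $\kappa_0=\int k_0$, $\theta=\lambda/(4\|K_0\|_1)$ and $\beta_\pm=1-\theta\kappa_0\pm\theta\in(0,2)$. Writing $\delta_0$ for the unit mass at zero, set
$$\nu_\pm=(1-\theta\kappa_0\mp\theta\kappa)\,\delta_0+\theta(k_0\pm k)\,du,\qquad g_\pm=c_1T^{-s}\beta_\mp\,\rho/f .$$
The second part of $\nu_\pm$ is nonnegative and even, and its mass is at most $2\theta\kappa_0\le\lambda$. Hence $\nu_\pm$ are admissible.

The derivatives of $\rho/f$ of order $j\le J$ are $O(T^j)$, so its $C^s$ norm is $O(T^s)$. For a small constant $c_1$, we have $g_\pm\in\mathcal G$ and $|g_\pm|\le1$. Claim (i) follows from $|g_+-g_-|=2c_1\theta T^{-s}|\rho|/f$, $\rho(x_0)=1$ and $\|\rho\|_2^2\ge\eta/2$.

*Step 3: total variation.* Adding independent noise to $z$ cannot increase total variation, so we may take $\mu=\delta_0$. For each value of $y$, consider the difference of the two joint densities of $(y,x,z)$. Its Fourier transform in $(x,z)$, at $(r,t)$, is
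$$e^{-r^2/2}\Big[\theta\big(\mathcal Fk(t)-\kappa\big)\phi_0(t+r)+\tfrac12yc_1T^{-s}\,\Xi(t)\,\mathcal F\rho(t+r)\Big], \tag{12}$$
where $\Xi=\beta_-\mathcal F\nu_+-\beta_+\mathcal F\nu_-$. The function $\Xi$ is bounded. By (10), $\mathcal F\nu_\pm=\beta_\pm+O(2^{-N})$ where $\tau\le2M$, so $|\Xi|\preceq2^{-N}$ there.

The term of (12) containing $\kappa$ is the transform of a measure of total variation $O(2^{-N})$. The rest has $L^1(dr\,dt)$ norm $O(M2^{-N})$, for the following reasons.

- On $|r|>M$, use the Gaussian factor and the second part of (11).
- On $|r|\le M$, bound the term with $\mathcal Fk$ by (9) where $\tau(t)\le5M$, and by (11) elsewhere.
- On $|r|\le M$, bound the term with $\Xi$ by $|\Xi|\preceq2^{-N}$ where $\tau(t)\le2M$. Elsewhere $\tau(t+r)>M$, and (11) applies.

By Fourier inversion, this part of the difference of densities is bounded by $CM2^{-N}$. Under both laws, $z\in[-1,2]$ and $P(|x|>N)\le2^{-N}$. The total variation is therefore $O(N^22^{-N})$, which is at most $n^{-2}$ for large $n$. ■

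**Proof of Theorem 1.** Put $T=1/h$. Given a small constant $\delta>0$, take $C_0$ so large that $\ell^2\le\delta T\omega(1/T)$. Since $\omega(1/T)\le\omega(1)$, we have $T\ge96\ell^2$ when $\delta$ is small. Lemma 1 with $F=1$ provides $v$ with $\|v^{(j)}\|_\infty\preceq\delta\omega(1/T)T^j$ for $j\le J$. By the concavity and monotonicity of $\omega$,
$$|v(u)-v(u')|\preceq\delta\,\omega(1/T)\min(1,T|u-u'|)\le\delta\,\omega(|u-u'|).$$
For small $\delta$, the density $f=(1+v)/\int_0^1(1+v)$ thus belongs to $\mathcal D$ and satisfies the hypotheses of Lemma 3.

The two laws of the whole sample are within $1/n$ in total variation. By Le Cam's two-point inequality, the risk under one of them is at least $(1-1/n)/2$ times the separation in Lemma 3(i). ■

**Proof of Theorem 2.** Fix a small $\delta\in(0,1/96]$. We choose sample sizes $n_1<n_2<\cdots$ recursively, and write $\ell_j=\ell(n_j)$ and $T_j=(\ell_j^2/\delta)^{1/(1-\alpha)}$. Start from $F_0=1$. Let $F_j=F_{j-1}+v_j$, where $v_j$ is given by Lemma 1 for $(F_{j-1},\ell_j,T_j)$.

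Suppose that $|F_{j-1}-1|\le1/8$. Take $n_j$ so large that the derivatives of $F_{j-1}$ of orders $1,\dots,J$ are bounded by $T_j/2$. Then $\Lambda\le3$ in Lemma 1, and
$$\|v_j^{(k)}\|_\infty\le C\delta\,T_j^{k-\alpha},\qquad 0\le k\le J .$$
Enlarging $n_j$, we also arrange that $C\delta T_j^{-\alpha}\le2^{-j-3}$. For $j\ge2$, we further require $T_j\ge2T_{j-1}$ and $C\delta T_j^{-\alpha}\le2^{-j}n_{j-1}^{-2}$. Then $|F_j-1|\le\sum_{k\le j}2^{-k-3}\le1/8$, so the recursion continues.

The functions $F_j$ converge uniformly to a limit $F$. Since the $T_j$ grow at least geometrically and $0<\alpha<1$,
$$|F(u)-F(u')|\preceq\delta\sum_jT_j^{-\alpha}\min(1,T_j|u-u'|)\preceq\delta|u-u'|^\alpha .$$
Hence $f=F/\int F$ belongs to $\mathcal D$ for small $\delta$.

The density $f_j=F_j/\int F_j$ satisfies the hypotheses of Lemma 3 for $(n_j,T_j)$, and $\|f-f_j\|_1\preceq n_j^{-2}$. Take the pairs $(g_\pm,\nu_\pm)$ constructed for $f_j$, but draw $x^*$ from $f$. This changes each law of one observation by $O(n_j^{-2})$ in total variation. The two-point inequality gives $r_{n_j}(f,\mu,\lambda)\ge c\lambda T_j^{-s}$ for large $j$, and $T_j\asymp(\ln n_j)^{2/(1-\alpha)}$. ■

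From here on, put $S=1/h$ and $\Omega=\omega(h)/h$, and let $N=\lceil C_1\sqrt\Omega\,\rceil$ as in Lemma 2. Note that $\omega(1)\le\Omega\le\omega(1)S$. We write $U\lessapprox V$ for $U\le e^{CN}V$. This notation absorbs constants and powers of $N$ and $\Omega$.

**Proof of Lemma 2.** For $u=\sin^2\vartheta$, let $Z(u)=(\sin N\vartheta/(N\sin\vartheta))^2$. This is a polynomial of degree $N-1$ in $u$. On $[0,1]$ it satisfies $0\le Z\le\min(1,1/(N^2u))$, and $Z\ge4/\pi^2$ for $u\le N^{-2}$. Consequently, $\int_0^1Z^3\ge cN^{-2}$ and $\int_0^1uZ^3\preceq N^{-4}$.

The polynomial $P(u)=\int_u^1Z^3/\int_0^1Z^3$ has degree at most $3N$ and decreases from $P(0)=1$ to $P(1)=0$. It satisfies $\|P'\|\preceq N^2$ and $\int_0^1P=\int_0^1u|P'|\preceq N^{-2}$. Choose $C_1$ so that
$$\int_0^1P\le\frac1{8L^3\Omega}.$$

Let $R=\max(1,|t|)$, so that $R\,\omega(1/R)\le\Omega$. We claim that one of $p=P'$ and $p=P'+itP$ satisfies
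$$\Big|\int_0^1fpe^{itu}du\Big|\ge\frac1{2L}. \tag{13}$$

If $\omega(1/R)>1/(4L)$, then $R<4L\Omega$. With $p=P'$, the inequality $|e^{itu}-1|\le Ru$ shows that the left side of (13) is at least $L^{-1}-LR\int_0^1P\ge1/(2L)$.

If $\omega(1/R)\le1/(4L)$, take $p=P'+itP$, so that $pe^{itu}=(Pe^{itu})'$. Let $f_R$ interpolate $f$ linearly at the multiples of $1/\lceil R\rceil$. Then $|f-f_R|\le\omega(1/R)$ and $|f_R'|\le2\Omega$. Integrating the term with $f_R$ by parts, we find that the left side of (13) is at least
$$f(0)-2\Omega\int_0^1P-\omega(1/R)\Big(1+R\int_0^1P\Big)\ge\frac3{4L}-\frac3{8L^3}\ge\frac1{2L}.$$

In both cases $\|p\|\preceq N^2\langle t\rangle$, so the coefficients $a_j$ of $p$ satisfy $\sum|a_j|\lessapprox\langle t\rangle$. The integral in (13) equals $\sum_{j\le3N}a_ji^{-j}\phi_0^{(j)}(t)$. Cauchy's estimate bounds $|\phi_0^{(j)}(t)|$ by $j!N^{-j}\max_{|\zeta-t|\le N}|\phi_0(\zeta)|$, and $j!N^{-j}\le3^{3N}$. The Lemma follows. ■

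The next statement is a form of the classical minimum modulus theorem (Levin (1964), Chapter I). We include its short proof.

**Lemma 4** Let $F$ be entire, with $|F|\le1$ on $|\zeta|\le8R$ and $|F(0)|\ge e^{-\Lambda}$. Then $|F|\ge e^{-9\Lambda}$ on the circle $|\zeta|=r$ for some $r\in[R,2R]$.

**Proof.** By Jensen's formula, $F$ has at most $\Lambda/\ln2$ zeros $a_k$ in $|\zeta|<4R$. Divide $F$ by their Blaschke product for that disc. The quotient $G$ has no zeros there, $|G|\le1$ and $|G(0)|\ge e^{-\Lambda}$. Harnack's inequality gives $|G|\ge e^{-3\Lambda}$ on $|\zeta|\le2R$.

On $|\zeta|=r\le2R$, the Blaschke factor of $a_k$ has modulus at least $|r-|a_k||/(8R)$. The average of $\ln(8R/|r-|a_k||)$ over $r\in[R,2R]$ is at most $1+\ln16<4$. For some $r$, the whole product therefore has modulus at least $e^{-4\Lambda/\ln2}\ge e^{-6\Lambda}$. ■

Let $\mathcal E$ extend functions on $[0,1]$ to functions supported in $[-1,2]$, by higher-order reflection followed by a smooth cutoff. This linear operator is bounded in the $C^s$, $L^2$ and $L^\infty$ norms. Fix an even Schwartz kernel whose transform takes values in $[0,1]$, equals one near zero and vanishes outside $[-1/4,1/4]$. For $T\ge1$ and $w\in C^s[0,1]$, let $w_T$ be the convolution of $\mathcal Ew$ with this kernel at scale $1/T$. Then $\mathcal Fw_T$ is supported in $[-T/4,T/4]$, and
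$$\|w_T-\mathcal Ew\|_\infty\preceq T^{-s}\|w\|_{C^s},\qquad\|w_T\|_p\preceq\|w\|_p\ \ (p=2,\infty),\qquad|\mathcal Fw_T|\le|\mathcal F\mathcal Ew| .$$

**Lemma 5** Let $(f,g)$ and $(\tilde f,\tilde g)$ belong to $\mathcal D\times\mathcal G$. Put $d=\tilde g-g$ and $e_p=\sum_{k=0,1}\|\tilde\phi_k-\phi_k\|_{p,T}$. For $T\ge1$,

(a) $\|d\|_2\preceq T^{-s}+\|\mathcal F(d\tilde f)\|_{2,T}$,

(b) $\|d\|_2\preceq T^{-s}+e_2$,

(c) $\|d\|_\infty\preceq T^{-s}+e_1$.

**Proof.** We have
$$L^{-1}\|d\|_2^2\le\int d^2\tilde f\le\Big|\int d_T\,d\,\tilde f\Big|+CT^{-s}\|d\|_2 . \tag{14}$$
Parseval's identity gives (a).

Next, decompose $d\tilde f=(\tilde g\tilde f-gf)+g_T(f-\tilde f)+(g-g_T)(f-\tilde f)$. Let $Q$ be a Schwartz function whose transform is supported in $[-T/2,T/2]$. The transform of $Qg_T$ is then supported in $[-T,T]$, and Parseval's identity gives
$$\Big|\int Q\,d\,\tilde f\Big|\preceq\|Q\|_p\,(T^{-s}+e_p),\qquad p=1,2. \tag{15}$$
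Taking $Q=d_T$ and $p=2$ in (15), and using (14), proves (b).

For (c), let $M=\|d\|_\infty=|d(u_0)|$. We may assume that $|d-d_T|\le M/4$ on $[0,1]$, since otherwise $M\preceq T^{-s}$. By Bernstein's inequality, $\|d_T'\|_\infty\preceq TM$, so $|d_T|\ge M/2$ within distance $c/T$ of $u_0$.

Fix a Schwartz function $K_1\ge0$ with $K_1(0)>0$ whose transform is supported in $[-1/4,1/4]$. For $Q(u)=d_T(u)\,TK_1(T(u-u_0))$, we have $\|Q\|_1\preceq M$ and $\int Q\,d\,\tilde f\ge cM^2-CMT^{-s}$. Now apply (15) with $p=1$. ■

**Proof of Proposition 1.** Minimize $\|\tilde\phi_0-\hat m_1/\psi\|_{2,T}+\|\tilde\phi_1-\hat m_y/\psi\|_{2,T}$ over $\mathcal D\times\mathcal G$, to within $n^{-1/2}$. Since $E|\hat m_a(t)-m_a(t)|^2\le L/n$, comparison with the true pair gives $E[e_2]\preceq T^{b+1/2}n^{-1/2}$. Apply Lemma 5(b) with $T=n^{1/(2s+2b+1)}$. ■

We next record upper bounds on the transforms. Let $f\in\mathcal D$, and let $w$ be a function on $[0,1]$ whose supremum norm and Lipschitz constant are at most one. For real $|t|\ge1$, a shift by half a period gives
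$$2|\mathcal F(wf)(t)|\le\int|(wf)(u)-(wf)(u+\pi/t)|\,du\preceq|t|^{-1}+\omega(\pi/|t|)\preceq\omega(1/|t|).$$
Thus $|\mathcal F(wf)(t)|\preceq\Omega/\langle t\rangle$ for $|t|\le S$.

Put $H=1$ if $s\ge1$, and $H=S$ if $s<1$. Apply the last bound to suitable multiples of $e^{i\xi u}$, of $ue^{i\xi u}$ and, when $s\ge1$, of $g(u)e^{i\xi u}$. For every pair in $\mathcal D\times\mathcal G$, real $|t|\le S$ and complex $|\xi|\le25N$, we obtain
$$|\phi_0(t+\xi)|+|\phi_0'(t+\xi)|\lessapprox\langle t\rangle^{-1},\qquad|\phi_1(t+\xi)|\lessapprox H\langle t\rangle^{-1}. \tag{16}$$
When $s<1$, the second inequality follows from $|\phi_1(t+\xi)|\le Le^{|\xi|}$.

For two pairs in $\mathcal D\times\mathcal G$, define
$$W=\phi_0\tilde\phi_0'-\phi_0'\tilde\phi_0,\qquad D=\phi_0\tilde\phi_1-\phi_1\tilde\phi_0,\qquad\varepsilon=\|\langle t\rangle W\|_{2,S}+\|\langle t\rangle D\|_{2,S}.$$
The following stability result says that, when $\varepsilon$ is small, the two pairs of transforms differ by a common, slowly varying factor.

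**Lemma 6** There are complex numbers $\gamma_j$ and numbers $q_j\ge0$, indexed by the integers $|j|\le S/2$, such that
$$\Big(\sum_jq_j^2\Big)^{1/2}\preceq\varepsilon':=\varepsilon+\exp(-cS^{2/3}), \tag{17}$$
$$|\tilde\phi_0(t)-\gamma_j\phi_0(t)|\lessapprox q_j,\qquad|\tilde\phi_1(t)-\gamma_j\phi_1(t)|\lessapprox Hq_j\qquad\text{for }|t-j|\le1, \tag{18}$$
$$|\gamma_j|\lessapprox1,\qquad|\gamma_0-1|\lessapprox q_0,\qquad|\gamma_{j+1}-\gamma_j|\lessapprox\langle j\rangle(q_j+q_{j+1}). \tag{19}$$

**Proof.** *Step 1: bounds off the real line.* Define
$$q_j=\langle j\rangle\int\big(|W(t)|+|D(t)|\big)\exp(-|t-j|^{2/3})\,dt .$$
On $|t|\le S$, use $\langle j\rangle\le\langle t\rangle\langle t-j\rangle$ and the Cauchy–Schwarz inequality. On $|t|>S$, use the boundedness of $W$ and $D$ together with $|t-j|\ge S/2$. This proves (17).

Let $\chi$ be the convolution of the indicator of $[-1,3]$ with the uniform densities on $[-a_k,a_k]$, $k\ge1$, where $a_k=ck^{-4/3}$ and $\sum a_k\le1$. Then $\chi=1$ on $[0,2]$. We have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, and at least $c|\zeta|^{3/4}-1$ indices satisfy $a_k|\zeta|\ge e$. Hence
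$$|\mathcal F\chi(\zeta)|\preceq\exp\big(4|\operatorname{Im}\zeta|-|\zeta|^{2/3}\big).$$
Both $W$ and $D$ are transforms of integrable functions supported in $[0,2]$. Therefore $W(\zeta)=(2\pi)^{-1}\int W(t)\,\mathcal F\chi(\zeta-t)\,dt$, and likewise for $D$. It follows that
$$|W(\zeta)|+|D(\zeta)|\lessapprox q_j/\langle j\rangle\qquad\text{for }|\zeta-j|\le7N. \tag{20}$$

*Step 2: division on a circle.* By Lemma 2, there is a point $\zeta_j$ with $|\zeta_j-j|\le N$ and $|\phi_0(\zeta_j)|\ge e^{-CN}/\langle j\rangle$. Apply Lemma 4 to $\phi_0$, centered at $\zeta_j$, with $R=3N$ and normalized by the bound (16). This gives a circle $\Gamma_j$ centered at $\zeta_j$, with radius in $[3N,6N]$, on which $|\phi_0|\ge e^{-CN}/\langle j\rangle$. The closed disc that it bounds contains $\{|\zeta-j|\le2N\}$ and is contained in $\{|\zeta-j|\le7N\}$.

Let $\gamma_j$ be the value of $\tilde\phi_0/\phi_0$ at some point of $\Gamma_j$. By (16), $|\gamma_j|\lessapprox1$. Since $(\tilde\phi_0/\phi_0)'=W/\phi_0^2$, integration along the circle and (20) give
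$$|\tilde\phi_0/\phi_0-\gamma_j|\lessapprox\langle j\rangle q_j\qquad\text{on }\Gamma_j .$$
Now use the identities
$$\tilde\phi_0-\gamma_j\phi_0=\phi_0\Big(\frac{\tilde\phi_0}{\phi_0}-\gamma_j\Big),\qquad\tilde\phi_1-\gamma_j\phi_1=\frac D{\phi_0}+\phi_1\Big(\frac{\tilde\phi_0}{\phi_0}-\gamma_j\Big).$$
With (16) and (20), they establish the bounds (18) on $\Gamma_j$. The left sides are entire, so these bounds hold throughout the disc.

*Step 3: linking the discs.* Evaluating the first bound at the origin gives $|\gamma_0-1|\lessapprox q_0$. The point $\zeta_j$ lies in the discs bounded by both $\Gamma_j$ and $\Gamma_{j+1}$. Hence $|\gamma_{j+1}-\gamma_j|\,|\phi_0(\zeta_j)|\lessapprox q_j+q_{j+1}$, which completes (19). ■

**Proof of Theorem 3.** The loss is at most $2L$, so we may assume that $S\ge16$. Put $T=S/8$, and take $(\tilde f,\tilde g)=(\hat f,\hat g)$ in Lemmas 5 and 6.

*Step 1: the statistical error.* Let $\Phi_n=\sum_{a=1,x,y}\|\hat m_a-m_a\|_{2,S}$, so that $E[\Phi_n]\preceq(S/n)^{1/2}$. By (2), replacing $\hat m_a$ with $m_a$ in (3) gives
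$$\|\langle t\rangle\psi W\|_{2,S}+\|\langle t\rangle\psi D\|_{2,S},$$
which vanishes at the true pair. By (16), the replacement changes the criterion by at most $e^{CN}H\Phi_n$, uniformly over $\mathcal D\times\mathcal G$. Comparing the estimator with the true pair and using Assumption 2, we obtain
$$E[\varepsilon]\lessapprox HS^{b+1/2}n^{-1/2}. \tag{21}$$
Since $N\preceq\sqrt S$, the extra term in $\varepsilon'$ is harmless:
$$e^{CN}S^{5/2}\exp(-cS^{2/3})\preceq S^{-s}. \tag{22}$$

*Step 2: the uniform bound.* Summing (19) and applying the Cauchy–Schwarz inequality gives $|\gamma_j-1|\lessapprox S^{3/2}\varepsilon'$. By (18), $|\tilde\phi_k-\phi_k|\lessapprox S^{3/2}\varepsilon'$ on $[-T,T]$ for $k=0,1$. Hence $e_1\lessapprox S^{5/2}\varepsilon'$. Lemma 5(c), together with (21), (22) and $H\le S$, proves (4).

*Step 3: the integrated bound.* Let $s>3/2$, so that $H=1$. Put $\gamma(t)=\gamma_{\lfloor t\rfloor}$ and $q(t)=q_{\lfloor t\rfloor}$ where these are defined, and set $q=0$ elsewhere. Then $\|q\|_2\preceq\varepsilon'$. On $[-T,T]$, write
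$$\mathcal F(d\tilde f)=\big[\tilde\phi_1-\gamma\phi_1\big]+\big[\gamma\,\mathcal F((g-g_T)f)-\mathcal F((g-g_T)\tilde f)\big]+\big[\gamma\,\mathcal F(g_Tf)-\mathcal F(g_T\tilde f)\big].$$
By (18), the first bracket has $L^2$ norm $\lessapprox\varepsilon'$. By (19) and Parseval's identity, the second has $L^2$ norm $\lessapprox T^{-s}$. The third equals
$$\frac1{2\pi}\int\mathcal Fg_T(w)\Big[\big(\gamma(t)-\gamma(t-w)\big)\phi_0(t-w)+\big(\gamma\phi_0-\tilde\phi_0\big)(t-w)\Big]dw, \tag{23}$$
where only $|w|\le T/4$ contributes.

Let $I_w(t)=\int_{|v|\le\langle w\rangle}q(t+v)\,dv$. Then $\|I_w\|_2\le2\langle w\rangle\|q\|_2$ and $I_w\le(2\langle w\rangle)^{1/2}\|q\|_2$. By (19),
$$|\gamma(t)-\gamma(t-w)|\lessapprox\big(\langle t-w\rangle+\langle w\rangle\big)I_w(t).$$
Put $G=|\mathcal F\mathcal Eg|$. By (16) and (18), the modulus of (23) is at most $e^{CN}$ times
$$\int G(w)\big(I_w(t)+q(t-w)\big)dw+\|q\|_2\int\frac{\langle w\rangle^{3/2}G(w)}{\langle t-w\rangle}\,dw. \tag{24}$$

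Fix $\sigma\in(3/2,s)$. Since $\mathcal Eg$ is a compactly supported $C^s$ function, $\|\langle w\rangle^\sigma G\|_2\preceq1$. Hölder's inequality then gives $\|\langle w\rangle G\|_1\preceq1$, and $\|\langle w\rangle^{3/2}G\|_p\preceq1$ for some $p<2$ close to $2$.

By Minkowski's inequality, the first term of (24) has $L^2$ norm $\preceq\|q\|_2$. The same bound holds for the second term by Young's inequality, because the exponent $r$ defined by $1/p+1/r=3/2$ exceeds one, so that $\langle\cdot\rangle^{-1}\in L^r$.

We conclude that $\|\mathcal F(d\tilde f)\|_{2,T}\lessapprox\varepsilon'+T^{-s}$. Lemma 5(a), (21) and (22) now give (5). ■

**Proof of Theorem 4.** If $h_n(C_0)>0$, continuity shows that it satisfies the hypothesis of Theorem 1. This gives the lower bound in (6), which is trivial otherwise.

For the upper bound, take $h=\max\{h_n(c),n^{-1/(8(b+4))}\}$. For large $n$, we have $\omega(h)/h\le c(\ln n)^2$. If $c$ is small, the exponential factor in (4) is at most $n^{1/8}$. The second term of (4) is then at most $n^{-1/4}$, and (6) follows.

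Suppose that $\omega(u)\le Au\ln^2(1/u)$ for small $u$. Then $h_n(c)\le n^{-\sqrt{c/A}}$ for large $n$, so (6) gives a polynomial rate.

Conversely, suppose that $u_k\to0$ and $\omega(u_k)/(u_k\ln^2(1/u_k))\to\infty$. Put
$$n_k=\Big\lfloor\exp\sqrt{\omega(u_k)/(C_0u_k)}\Big\rfloor .$$
Then $n_k\to\infty$ and $\ln(1/u_k)=o(\ln n_k)$. Theorem 1 applies with $n=n_k$ and $h=u_k$, and yields $R_{n_k}\ge cu_k^s=n_k^{-o(1)}$. No polynomial rate is possible.

In Case 1, $h_n(\gamma)\asymp(\ln n)^{-2/(1-\alpha)}$ for each fixed $\gamma$. In Case 2, $-\ln h_n(\gamma)\asymp(\ln n)^{2/\beta}$. Both conclusions follow from (6). In Case 3, take $h=n^{-1/(2s+2b+1)}$ in (5), where the exponential factor is $n^{o(1)}$. ■
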